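# Scheduling in Wireless Networks with Local Priorities: The Cost of Limited Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study schedulers that build each schedule greedily from link priorities. A link computes its priority from its own queue length, fresh private randomness, and a common random variable with $K$ values that is redrawn in every slot. A longer queue never lowers the priority, and empty links do not contend. The rule is otherwise arbitrary and may be tailored to the network and the arrival rates. Arrivals may depend on the past evolution of the network. We prove that, for every $1\le K\le n$, the best efficiency ratio that such schedulers can guarantee on all interference graphs with $n$ links is $K/n$, up to a polylogarithmic factor. The $n+1$ priority vectors with which Li and Negi achieve the optimal stability region are therefore necessary up to that factor, even when private randomness and queue lengths are available. For bounded $K$, the best ratio that can be guaranteed on graphs of interference degree at most $d$ lies between $1/d$ and $2/d$. Thus no such rule improves the worst-case guarantee of constant priority or Longest Queue First (LQF) scheduling by more than a factor of two.

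## I. Introduction

The max-weight scheduler [2] achieves the optimal stability region of a wireless network, but it solves a global optimization problem in every slot. Greedy scheduling is much cheaper. Each backlogged link picks a priority, which can be implemented as a backoff time, and transmits unless an interfering link has already done so. Every maximal scheduler achieves a fraction $1/\Delta$ of the optimal region, where $\Delta$ is the interference degree [3]. LQF, whose priorities are the queue lengths, achieves $1/\delta$, where $\delta\le\Delta$ is the inductive version of that parameter [4], [5].

Li and Negi [1] asked what can be gained by designing the priorities. They showed that one well-chosen constant priority vector achieves $1/\delta$, and that an i.i.d. choice among $n+1$ vectors achieves the entire optimal region. As they point out, the second scheme needs a global coordination variable that tells the links which vector is in force. This leaves open how much coordination is necessary. In particular, links can toss their own coins and watch their own queues, and one may hope that a suitable local rule makes the global variable unnecessary.

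The known negative results concern particular rules: the worst maximal scheduler [3], LQF [4]–[6], and a fixed priority vector [8]. Time sharing among several fixed vectors is studied in [7]. The hardness result of [9] for independent set constraints applies to general efficient algorithms, but it rests on a complexity assumption and excludes polynomial queue sizes rather than stability. On the positive side, pick-and-compare scheduling [10] and adaptive CSMA [11], [12] are throughput optimal, but they carry the schedule over from one slot to the next.

We determine, up to a polylogarithmic factor, what local rules without memory can guarantee. Let $\gamma_K(G)$ be the best efficiency ratio on the graph $G$ when the common variable has $K$ values, priorities are monotone in the link's own queue length, and empty links are silent. For large $n$ and every $1\le K\le n$, we prove

$$\frac{K}{12n}\;\le\;\min_{G:\,|V|=n}\gamma_K(G)\;\le\;\frac{8K\lceil\ln n\rceil^{18}}{n}. \tag{1}$$

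A constant efficiency ratio on all graphs therefore requires a common variable of $\log_2n-O(\log\log n)$ bits. We also construct graphs with $\delta\le\Delta\le d$ on which $\gamma_K\le(2+\epsilon)/d$ for all $K\le n^{1/5}$. The upper bounds need no complexity assumption. Their arrival processes react to past departures, as the traffic model of [1] permits.

The proof has two parts. First, a fixed point argument shows that if a rule is stable under uniform traffic, then some fixed distribution of priorities serves all links with exactly the same, sufficiently large, probability. Holding the queues at an unfavorable state is an idea from the instability proofs for LQF [4], [5]. For an arbitrary rule, we locate such states with a theorem of Browder [14] and show that the arrivals can reach them.

Second, we bound this common probability in a random graph with a planted coloring. Such graphs are known to defeat greedy coloring in a uniformly random order [13]. Here, however, the priorities are designed after the graph is known, so early transmissions can be used as signals that steer later ones. We show that successful steering must pass through a small set of links, which cannot transmit often if all links are served equally. This step uses the deletion idea from the study of upper tails [15].

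Section II gives the model, and Section III proves the lower bound in (1). Section IV reduces queue-based priorities to a question about a single slot. Section V answers that question and proves the upper bounds. Section VI concludes.

## II. System Model

### A. Network Model

The network is an interference graph $G$ on a set $V$ of $n$ links. The links served in a slot must form an independent set, and each of them sends one packet. Let $\mathcal A_{\max}$ be the convex hull of the indicator vectors of the independent sets, and let $\mathbf e$ be the all-ones vector.

The interference degree $\Delta$ is the largest size of an independent set contained in the closed neighborhood of a link. The parameter $\delta$ of [1] is defined in the same way, except that the links are first ordered as favorably as possible and only earlier neighbors count. We use only that $\delta\le\Delta$. For a function $g$ on $V$, we write $g(S)=\sum_{w\in S}g(w)$.

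### B. Traffic Model

Queues start empty. At the end of each slot, at most two packets arrive at each link. Let $A_w(t)$ be the number of arrivals at link $w$ in the first $t$ slots, $Q_w(t)$ its queue length after slot $t$, and $\mathcal F_t$ the history up to that time. Arrivals may depend on the past and on the departures of the current slot. They may not depend on the scheduler's future random choices.

An arrival process is *admissible at rate* $\mathbf a$ if there is a finite $T$ such that

$$\mathbb E\,[A_w(t+T)-A_w(t)\mid\mathcal F_t]\le a_wT\qquad\text{for all } w,t. \tag{2}$$

A scheduler *supports* $\mathbf a$ if, for every such process,

$$\limsup_{t\to\infty}\frac1t\sum_{u\le t}\sum_w\mathbb E\,Q_w(u)<\infty .$$

This is the usual notion of strong stability under a conditional rate bound, as in [16].

### C. Scheduling Model

In each slot, a common variable $Z\in\{1,\dots,K\}$ and private variables $\omega_w$, $w\in V$, are drawn from fixed distributions, independently of each other and of the past. Link $w$ computes

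$$p_w=\phi_w(Q_w,Z,\omega_w)\in[0,1]\cup\{\infty\}.$$

A smaller value means a higher priority, and $\infty$ means that the link does not contend. We require that

1. $\phi_w$ is nonincreasing in $Q_w$;
2. $\phi_w=\infty$ when $Q_w=0$.

The contending links are scanned in increasing lexicographic order of their *keys* $(p_w,w)$. A link is *picked* if none of its neighbors has been picked. The set $I$ of picked links is served.

We call this a *$K$-state local scheduler*. It is *queue-blind* if each $\phi_w$ is the same for all $Q_w\ge1$. The two schedulers of [1] are queue-blind, with $K=1$ and $K=n+1$. LQF, with fixed or independent random tie-breaking, has $K=1$. So do weighted LQF and all independent backoff rules that become more aggressive as the link's own queue grows.

The *efficiency ratio* $\gamma_K(G)$ is the supremum of all $\gamma\in[0,1]$ such that every $\mathbf a\in\gamma\mathcal A_{\max}$ is supported by some $K$-state local scheduler. The scheduler may depend on both $G$ and $\mathbf a$.

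## III. Scheduling with Limited Coordination

We begin with what can be achieved. Queue-blind schedulers suffice for this purpose.

*Lemma 1:* Suppose that each link $w$ with $a_w>0$, whenever it is nonempty, is served with conditional probability at least $s_w>a_w$. Then the scheduler supports $\mathbf a$.

*Proof:* A link with $a_w=0$ receives no packets. Consider any other link. If $Q_w(t)\ge T$, it is nonempty in each of the next $T$ slots, so its expected change over these slots is at most $-(s_w-a_w)T$. The change is always bounded by $2T$ in absolute value. Hence, for a constant $C$,

$$\mathbb E\,[Q_w(t+T)^2-Q_w(t)^2\mid\mathcal F_t]\le C-2(s_w-a_w)T\,Q_w(t).$$

Take expectations and sum over $t$. $\blacksquare$

By Lemma 1, the random priority scheduler of [1, Theorem 1] gives $\gamma_{n+1}(G)=1$ in the present traffic model. For smaller $K$ we have the following guarantee.

*Theorem 1:* For every graph $G$ and every $1\le K\le n$,

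$$\gamma_K(G)\ge\max\Big\{\frac1\Delta,\ \frac K{12n}\Big\}.$$

*Proof:* Fix $\mathbf x\in\mathcal A_{\max}$ and ignore the links with $x_w=0$. Order the links by independent exponential variables with rates $x_w$. A closed neighborhood has total rate at most $\Delta$, so $w$ precedes all its neighbors with probability at least $x_w/\Delta$. Lemma 1 gives the first bound. It also gives the second bound when $K=1$.

Let $K\ge2$. Draw $K-1$ independent sets, independently, from a distribution with marginals $\mathbf x$. Call $w$ *uncovered* if it lies in fewer than $x_w(K-1)/2$ of them. By the Chernoff bound, the expected total rate of the uncovered links is at most

$$\sum_w x_we^{-x_w(K-1)/8}\le\frac{3n}{K-1}.$$

Fix a draw whose uncovered rate is at most this bound.

With probability $1/2$, the scheduler gives top priority to one of the $K-1$ sets, chosen uniformly. Otherwise it gives top priority to the uncovered links, ordered by exponential variables with rates $x_w$. A nonempty link $w$ is then served with probability at least

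$$x_w\min\Big\{\frac14,\frac{K-1}{6n}\Big\}\ge\frac{x_wK}{12n},$$

and Lemma 1 applies. $\blacksquare$

## IV. Scheduling with Queue-Based Priorities

A *$K$-state priority law* is a distribution of $(p_w)_{w\in V}$ whose coordinates are conditionally independent given a variable $Z$ with $K$ values. The value $\infty$ is allowed. Define the *balanced rate*

$$\beta_K(G)=\sup\{b:\ \text{some $K$-state priority law has }\Pr(w\in I)=b\text{ for all }w\}.$$

This quantity concerns a single slot and involves no queues. We show that no local scheduler supports a uniform rate above it.

### A. Controlling the Queues

For an integer queue vector $\mathbf y$, let $s_w(\mathbf y)$ be the probability that the scheduler serves $w$ in state $\mathbf y$. For $\xi\in\mathbb R_+^n$, let $\mathbf Y$ have independent coordinates $Y_w\in\{\lfloor\xi_w\rfloor,\lceil\xi_w\rceil\}$ with means $\xi_w$. Call the possible values of $\mathbf Y$ the *corners* of $\xi$, and put

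$$\mathbf s(\xi)=\mathbb E\,\mathbf s(\mathbf Y).$$

The function $\mathbf s$ is continuous, and $s_w(\xi)=0$ when $\xi_w=0$. Since $Y_w$ can be counted as private randomness, $\mathbf s(\xi)$ is the vector of service probabilities of a $K$-state priority law.

The arrivals can *hold* the system at a corner by replacing every departing packet at the end of the same slot. Moving between corners is less immediate, because a queue can be lowered only when the scheduler serves it.

*Lemma 2:* Suppose that $s_w(\xi)\ge\epsilon$ whenever $\xi_w$ is not an integer, where $0<\epsilon\le1$. Then the arrivals can move the system from any corner of $\xi$ to any other, visiting only corners of $\xi$. At every stage of the move, the expected remaining time is at most $T_0=2^nn/\epsilon$.

*Proof:* We use the following property of the greedy scan.

(P) Increasing the keys of links that are not among the first $r$ picks does not change the first $r$ picks. Increasing the keys of links that are not picked does not change the schedule.

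We order the links with noninteger $\xi_w$ as $w_1,w_2,\dots$. Suppose $w_1,\dots,w_{i-1}$ have been chosen, and let $S\ne\emptyset$ consist of the remaining ones. At the random corner $\mathbf Y$, some link of $S$ is served with probability at least $\epsilon$. Raise all links of $S$ to their upper levels, keeping the same coins. By monotonicity and (P), some link of $S$ is still served.

By averaging, there are a corner $\mathbf y^i$, with $S$ at its upper levels, and a link $w_i\in S$ such that $w_i$ is the first link of $S$ to be picked with probability at least $\epsilon/n$. By (P), this event persists when any links of $S\setminus\{w_i\}$ are lowered.

We can now set $w_1,\dots,w_i$ to any desired levels, recursively, while holding all other queues.

- If $w_i$ must be raised, send it one extra packet.
- If $w_i$ must be lowered, first set $w_1,\dots,w_{i-1}$ as in $\mathbf y^i$. Hold until $w_i$ is served, and do not replace that packet.

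Afterwards, set $w_1,\dots,w_{i-1}$ to their desired levels. The procedure has at most $2^n$ elementary steps. In every slot, the current step ends with probability at least $\epsilon/n$. $\blacksquare$

A *tour of $\xi$ with parameter $N$* visits the corners in turn and holds each corner $\mathbf y$ for $\lceil N\Pr(\mathbf Y=\mathbf y)\rceil$ slots. It then moves to a prescribed final corner. A tour lasts at least $N$ slots. Under the hypothesis of Lemma 2, the expected number of arrivals at $w$ during a tour is at most

$$Ns_w(\xi)+C_0,\qquad C_0=2^n+2(2^n+1)T_0. \tag{3}$$

The same bound holds, conditionally on the history, for the remainder of a tour in progress.

### B. Instability

We need Browder's theorem [14]. Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:[H_0,H_1]\times X\to X$ be continuous. Then the set $\{(H,\mathbf x):f(H,\mathbf x)=\mathbf x\}$ has a connected subset that meets both $H=H_0$ and $H=H_1$.

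*Theorem 2:* Let $\beta_K(G)<a\le1$, and fix any $K$-state local scheduler.

1. There is an arrival process, admissible at rate $a\mathbf e$, under which $\sum_wQ_w(t)\to\infty$ with probability 1. In particular, $a\mathbf e$ is not supported.
2. If the scheduler is queue-blind, there is also an arrival process under which, with probability 1, $A_w(t)/t\to a$ for every $w$ and some queue grows linearly. Thus rate stability in the sense of [1] fails as well.

*Proof:* *Part 1.* Suppose some link contends with probability at most $a/2$ at every queue length. Then independent Bernoulli arrivals of rate $a$ prove the claim. Otherwise, by monotonicity, there is an integer $x_0$ such that every link with at least $x_0$ packets contends with probability greater than $a/2$. Put $H_0=nx_0$.

Call $\xi$ *balanced* if $\sum_w\xi_w\ge H_0$ and all coordinates of $\mathbf s(\xi)$ are equal. Their common value is at most $\beta=\beta_K(G)$. It is at least $\epsilon=a/(2n)$, because some link has at least $x_0$ packets at every corner, and the schedule is nonempty whenever this link contends. Hence (3) holds at all balanced points with the same constant $C_0$.

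Let $X$ be the probability simplex and $\Pi$ the Euclidean projection onto it. Consider

$$f(H,\mathbf x)=\Pi\big(\mathbf x-\mathbf s(H\mathbf x)\big).$$

At a fixed point, every $w$ with $x_w>0$ minimizes $s_w(H\mathbf x)$. A link with $x_w=0$ has $s_w(H\mathbf x)=0$, so it is a minimizer too. Therefore $H\mathbf x$ is balanced. By Browder's theorem, for every $H_1>H_0$ there is a connected set of balanced points joining total $H_0$ to total $H_1$.

Form a graph whose nodes are the corner sets of balanced points, with two nodes adjacent when they share a corner. This graph is locally finite. If $\xi'$ is close enough to $\xi$, every corner of $\xi$ is a corner of $\xi'$. So the corner sets of a connected set of balanced points lie in one component.

Only finitely many nodes come from points of total $H_0$, and $H_1$ is arbitrary. Hence some component is infinite. By König's lemma it contains an infinite simple path. Let $\xi^1,\xi^2,\dots$ be balanced points representing the nodes of this path.

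The arrival process first raises the queues to a corner of $\xi^1$, which takes a bounded time. It then tours $\xi^1,\xi^2,\dots$ with a fixed parameter $N$, ending each tour at a corner of the next point. A window of $T$ slots meets at most $T/N+2$ tours. By (3), the left side of (2) is at most

$$(T/N+2)(N\beta+C_0)+C_1,$$

where $C_1$ accounts for the initial phase. Since $\beta<a$, this is at most $aT$ if we choose first $N$ and then $T$ large enough. So the process is admissible.

Every tour ends with probability 1, and only finitely many corner sets meet any bounded region. Thus $\sum_wQ_w(t)\to\infty$. By Fatou's lemma, its expectation tends to infinity too.

*Part 2.* Apply Brouwer's theorem to the map that sends $\xi\in[0,1]^n$ to $\xi+a\mathbf e-\mathbf s(\xi)$, with each coordinate truncated to $[0,1]$. At a fixed point no coordinate is $0$, and

$$s_w(\xi)=a\ \text{ if }\xi_w<1,\qquad s_w(\xi)\le a\ \text{ if }\xi_w=1.$$

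Since $a>\beta_K(G)$, some link $v$ has $s_v(\xi)<a$.

Lemma 2 applies with $\epsilon=a$. Tour $\xi$ repeatedly, using parameter $i$ for the $i$th tour. The first $i$ tours hold for $i^2/2+O(i)$ slots. The moves of each tour take bounded expected time, so by Kronecker's lemma those of the first $i$ tours take $o(i^2)$ slots with probability 1. By the strong law, the arrival and departure rates of each link $w$ both converge to $s_w(\xi)$.

Finally, give every link with $\xi_w=1$ additional Bernoulli arrivals of rate $a-s_w(\xi)$. These links are already always nonempty, so the schedule does not change. All arrival rates are now $a$, and $Q_v(t)/t\to a-s_v(\xi)>0$. $\blacksquare$

If $V$ can be partitioned into $q$ independent sets, then $\mathbf e/q\in\mathcal A_{\max}$. Theorem 2 therefore gives

$$\gamma_K(G)\le q\,\beta_K(G). \tag{4}$$

## V. Performance Limits

### A. The Interference Graph

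Let $n$ be large, and put

$$\ell=\lceil\ln n\rceil,\qquad k=\ell^2,\qquad L=9\ell^3 .$$

Partition $V$ into *classes* $V_1,\dots,V_q$ of size at most $m$. Let $R$ be a random graph on $V$ in which each pair is independently a *non-edge* with probability $\theta$. The interference graph $G$ is obtained from $R$ by deleting all edges inside classes. For $B\subseteq V$, define

$$U(B)=\{w\notin B:\ w\text{ has no neighbor in }B\text{ in the graph }R\}.$$

*Lemma 3:* For every $\theta$, the following holds with probability $1-o(1)$.

(a) For every $1\le r\le k$, every family $\mathcal B$ of $h\ge1$ pairwise disjoint $r$-sets, and every $g:V\to[0,1]$,

$$\tfrac12\theta^rh\,g(V)-L\big(h+g(V)\big)\le\sum_{B\in\mathcal B}g(U(B))\le2\theta^rh\,g(V)+L\big(h+g(V)\big).$$

For $\theta=e^{-1/\ell}$, the following also hold with probability $1-o(1)$.

(b) For every $j$ and every $B\subseteq V\setminus V_j$ with $|B|\le k$, we have $|V_j\cap U(B)|\le2\theta^{|B|}m+L$.

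(c) An independent set of $G$ with at most $x$ links in each class has at most $6k+x$ links.

The error terms are uniform in the partition.

*Proof:* The proof is given in the Appendix. $\blacksquare$

### B. General Networks

The next lemma is the main step. It holds simultaneously for all priority laws, including those designed for the graph.

*Lemma 4:* Let $\theta=e^{-1/\ell}$, let $n$ be large, and suppose that (a)–(c) hold. If a $K$-state priority law has $\Pr(w\in I)\le b$ for every $w$, then

$$\mathbb E|I|\le\ell^4+\ell^{14}Kmb. \tag{5}$$

*Proof:* Put $M=16L$ and $\kappa=1/(10k)$. Note that $\theta^{-\ell}=e$ and $\theta^k\le1/n$. Until the last step we condition on a value of $Z$, so the keys are independent. Let $y_1,y_2,\dots$ be the successive picks, and let $B_r=\{y_1,\dots,y_r\}$.

*1) Horizons.* For $0\le r<k$, we choose an initial segment $J_r$ of the ordered set of finite keys. Write

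$$g_r(w)=\Pr(\text{the key of }w\text{ lies in }J_r),\qquad\Lambda_r=g_r(V).$$

If the expected number of finite keys is less than $M\theta^{-r}$, let $J_r$ consist of all finite keys, and call it *full*. Otherwise choose $J_r$ so that

$$M\theta^{-r}\le\Lambda_r\le M\theta^{-r}+1 .$$

This is possible because any single key carries mass at most $1$. In both cases $\Lambda_r\le2M\theta^{-r}$.

Call a class $V_j$ *favored* if $g_r(V_j)>\kappa\theta^{-r}/24$ for some $r<k$, and *ordinary* otherwise. There are at most $48kM/\kappa=O(\ell^7)$ favored classes.

*2) Guard sets.* For each $r<k$ we identify three kinds of exceptional objects.

A link $w$ is *heavy at $r$* if $g_r(w)>\kappa/(4L)$, and *light at $r$* otherwise. There are at most $4L\Lambda_r/\kappa$ heavy links.

An $r$-set $B$ is *slow* if $J_r$ is not full and $g_r(U(B))<M/8$. The empty set is not slow. If there are $h\ge1$ disjoint slow $r$-sets, then (a) gives

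$$hM/8>hM/2-L(h+\Lambda_r),$$

and hence $h<\Lambda_r/5$.

Let $V_j$ be ordinary, and let $r-\ell<r'\le r$. An $r'$-set $B$ is *$(r,j)$-steering* if the links of $V_j\cap U(B)$ that are light at $r$ have total $g_r$-weight greater than $\kappa$. Since

$$\theta^{r'}g_r(V_j)\le e\kappa/24<\kappa/8,$$

the empty set is not steering. Suppose there are $h\ge1$ disjoint steering sets of size $r'$. Apply (a) to the function equal to $4Lg_r/\kappa$ on the light links of $V_j$ and to $0$ elsewhere. After rescaling, we obtain

$$h\kappa<2\theta^{r'}h\,g_r(V_j)+h\kappa/4+Lg_r(V_j)\le h\kappa/2+Lg_r(V_j).$$

Hence $h<2Lg_r(V_j)/\kappa$.

Let the *guard set* $C_r$ be the union of the following:

- the links that are heavy at $r$;
- a maximal disjoint family of slow $r$-sets;
- for each ordinary $V_j$ and each $r'$, a maximal disjoint family of $(r,j)$-steering $r'$-sets.

By maximality, every slow $r$-set and every $(r,j)$-steering set meets $C_r$. Since $\sum_jg_r(V_j)=\Lambda_r$,

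$$|C_r|\le\Lambda_r\Big(\frac{4L}\kappa+\frac k5+\frac{2\ell kL}\kappa\Big)=O(\ell^{11})\,\theta^{-r}. \tag{6}$$

*3) Ordinary classes rarely collect many picks.* Let $\tau$ be the least $r\ge0$ for which at least one of the following holds:

- (i) $r=k$ or $r=|I|$;
- (ii) $r<\min\{k,|I|\}$ and $B_{r+1}$ meets $C_r$;
- (iii) some ordinary class contains $\ell$ links of $B_r$.

Let $\mathcal E$ be the event that (iii) holds at $r=\tau$. We claim that $\Pr(\mathcal E)\le1/n$.

Call the outcome *late* if, for some $r<k$ with $J_r$ not full, there is an $r$-set $B$ that is not slow and such that no link of $U(B)$ has its key in $J_r$. By independence and a union bound,

$$\Pr(\text{late})\le k\,n^ke^{-M/8}\le k\,e^{-17\ell^3}. \tag{7}$$

After $r$ picks, call a link *available* if it is neither in $B_r$ nor adjacent to $B_r$ in $G$. The next pick is the available link with the least key. All links of $U(B_r)$ are available. Therefore, if the outcome is not late and $B_r$ is not slow, the key of $y_{r+1}$ lies in $J_r$.

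Let $\mathcal E_{r,j}$ be the event that all of the following hold:

- $B_r$ has fewer than $\ell$ links in $V_j$;
- $B_r\setminus V_j$ is not $(r,j)$-steering;
- $y_{r+1}$ exists, belongs to $V_j$, is light at $r$, and has its key in $J_r$.

Condition on the first $r$ picks and their keys. For an available link, this only reveals that its key exceeds the last of these keys. Its probability of having a key in the initial segment $J_r$ is therefore at most $g_r(w)$. The available links of $V_j$ lie in $U(B_r\setminus V_j)$. It follows that $\mathcal E_{r,j}$ has conditional probability at most $\kappa$.

The event $\mathc E_{r,j}$ is determined by the first $r+1$ picks and their keys. So, for fixed $j$, the probability that at least $\ell$ of these events occur is at most

$$\binom k\ell\kappa^\ell\le10^{-\ell}.$$

Suppose that $\mathcal E$ occurs through the class $V_j$ and that the outcome is not late. For each $r<\tau$, the set $B_{r+1}$ avoids $C_r$. So $B_r$ is not slow, $B_r\setminus V_j$ is not steering, and $y_{r+1}$ is light at $r$. Each of the $\ell$ picks in $V_j$ then realizes an event $\mathcal E_{r,j}$. Thus

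$$\Pr(\mathcal E)\le n10^{-\ell}+k\,e^{-17\ell^3}\le1/n .$$

*4) The size of the schedule.* Suppose that $\mathcal E$ does not occur, and write $r=\tau$. Every later pick in an ordinary class $V_j$ lies in $U(B_r\setminus V_j)$, and $|B_r\setminus V_j|>r-\ell$. By (b),

$$|I\cap V_j|\le\ell+2e\theta^rm+L .$$

By (c), the ordinary classes together contain at most $2L+6\theta^rm$ links of $I$. In case (i) they contain at most $3L$ links, since either $\theta^rm\le1$ or $|I|\le k$. In case (ii), $I$ meets $C_r$.

Let $F$ be the union of the favored classes. We have shown that every outcome satisfies

$$|I|\le|I\cap F|+3L+6m\sum_{r<k}\theta^r\,|I\cap C_r|+n\mathbf 1_{\mathcal E}. \tag{8}$$

*5) Averaging over $Z$.* Replace $F$ and each $C_r$ by their unions over the $K$ values of $Z$. Inequality (8) remains valid, and the bounds on the sizes of these sets are multiplied by $K$. The sets are now deterministic, and $\mathbb E|I\cap S|\le b|S|$ for every deterministic $S$. By (6),

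$$\mathbb E|I|\le3L+1+O(\ell^7)\,Kmb+O(k\ell^{11})\,Kmb .$$

The implied constants are absolute, so (5) follows for large $n$. $\blacksquare$

The following is the main theorem. Together with Theorem 1, it proves (1).

*Theorem 3:* There is an absolute constant $n_0$ such that, for every $n\ge n_0$ and every $1\le K\le n$, some interference graph $G$ with $n$ links satisfies

$$\gamma_K(G)\le\frac{8K\lceil\ln n\rceil^{18}}n .$$

*Proof:* Put $q=4K\ell^{14}$. If $q>n$, the bound exceeds $1$ and there is nothing to prove. Otherwise take $q$ classes of size at most $m=\lceil n/q\rceil\le2n/q$, and choose $G$ by Lemma 3 with $\theta=e^{-1/\ell}$.

Suppose a $K$-state priority law serves every link with probability exactly $b$. Then (5) gives

$$nb\le\ell^4+nb/2 .$$

Hence $\beta_K(G)\le2\ell^4/n$, and the result follows from (4). $\blacksquare$

For $K=1$, this network can carry a rate of order $\ell^{-14}$ on every link by time sharing among its classes. Nevertheless, every local scheduler without a common variable is unstable at the rate $3\ell^4/n$.

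### C. Bounded Interference Degree

For a fixed interference degree, the logarithmic factors disappear.

*Theorem 4:* For every integer $d\ge2$ and every $\epsilon>0$, there are arbitrarily large graphs $G$ with $\delta\le\Delta\le d$ such that

$$\gamma_K(G)\le\frac{2+\epsilon}d\qquad\text{for all }K\le n^{1/5}.$$

*Proof:* Start with $n'$ links in classes of size $d$. Put $\theta=(n')^{-3/4}$, and define $\ell$, $L$ and $M=16L$ from $n'$.

Call a triple *bad* if it is independent in $G$ but does not lie in one class. The expected number of bad triples is at most

$$(n')^3\theta^3+d\,(n')^2\theta^2=o(n').$$

Choose an outcome that satisfies Lemma 3(a) and has $o(n')$ bad triples. Delete every class that meets a bad triple. There remain $n=(1-o(1))n'$ links, and every independent set of size at least three lies in one class. In particular, $\Delta\le d$.

Consider a $K$-state priority law that serves every remaining link with probability $b$. Condition on $Z$, and define $J_1$, $g_1$, $\Lambda_1$ and slow singletons as in the proof of Lemma 4. Deleted links get weight zero.

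Let $C$ consist of the slow singletons and of all classes with $g_1(V_j)>1/\ell$. By (a), there are at most $\Lambda_1/5$ slow singletons. Since $\Lambda_1\le2M/\theta$,

$$|C|\le\Lambda_1/5+d\ell\Lambda_1=O\big(d\ell^4n^{3/4}\big).$$

If $|I|\ge3$, then $y_1$ and $y_2$ lie in the same class. Suppose that $y_1\notin C$. As in (7), the key of $y_2$ lies in $J_1$, except on an event of probability $o(1)$. Given $y_1$ and its key, the probability that another link of its class has a key in $J_1$ is at most $1/\ell$.

Taking the union of the sets $C$ over the values of $Z$, we obtain

$$\Pr(|I|\ge3)\le O\big(Kd\ell^4n^{3/4}\big)\,b+o(1).$$

For $K\le n^{1/5}$, this yields

$$nb=\mathbb E|I|\le2+d\,\Pr(|I|\ge3)\le2+o(1)+o(n)\,b .$$

Thus $\beta_K(G)\le(2+o(1))/n$. Apply (4) with $q=n/d$. $\blacksquare$

Combining Theorems 1 and 4 gives the following.

*Corollary 1:* For every fixed $K$ and every $d\ge2$,

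$$\frac1d\le\inf_{G:\,\Delta\le d}\gamma_K(G)\le\frac2d .$$

In particular, no $K$-state local scheduler can replace the guarantee $1/\delta$ of [1], [5] by $c/\delta$ with $c>2$ on all graphs.

## VI. Conclusion

We considered memoryless greedy schedulers whose priorities are monotone in the links' own queue lengths and whose empty links are silent. With a $K$-valued coordination variable, their best worst-case efficiency ratio is $K/n$, up to a polylogarithmic factor. A queue-blind scheduler attains this order. Queue lengths therefore improve the worst-case guarantee by at most a polylogarithmic factor, and the coordination used in [1] is nearly the least possible. Any protocol that does substantially better on all graphs must leave this class, for example by remembering earlier schedules as in [10]–[12].

Three questions remain open.

- Our destabilizing arrivals react to departures. We do not know whether the same limit holds for independent Bernoulli arrivals.
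- The argument does not cover schedulers in which empty links send dummy signals.
- The graphs of Section V are not constructed from a geometric interference model, and better guarantees may be possible in geometric networks.

## Appendix

*Proof of Lemma 3:* If $Y$ is a sum of independent Bernoulli variables, then $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Hence

$$\Pr(Y\ge2\mathbb EY+x)\le e^{-x},\qquad\Pr(Y\le\mathbb EY/2-x)\le e^{-x}. \tag{9}$$

*(a)* The inequalities are affine in $g$, and $g=\int_0^1\mathbf 1_{\{g>u\}}\,du$. So it suffices to treat the indicator of a nonempty set $W$.

Write $\mathcal B=\{B^1,\dots,B^h\}$. We count the pairs $(B^i,w)$ with $w\in W\cap U(B^i)$. There are between $h|W|-|W|$ and $h|W|$ candidate pairs with $w\in W\setminus B^i$, and each is counted with probability $\theta^r$.

Split the candidates into those with $w\in B^{i'}$ for some $i'<i$, and all others. Within either group, distinct candidates depend on disjoint sets of potential edges, so they are independent. Apply (9) to both groups with

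$$x=4\ell(kh+|W|).$$

Since $2x+|W|\le L(h+|W|)$, the claimed inequalities fail with probability at most $4e^{-x}$.

For given $r$, $h$ and $|W|$, there are at most $n^{kh+|W|}$ choices of $(\mathcal B,W)$. The total failure probability is therefore at most $4kn^2\cdot n^{-6}=o(1)$.

*(b)* For fixed $j$ and $B$, the count is binomial with mean at most $\theta^{|B|}m$. There are at most $(k+1)n^{k+1}\le e^{2\ell^3}$ choices of $(j,B)$. Apply (9) with $x=L$.

*(c)* The probability that $R$ has two disjoint sets of size $3k$ with no edge between them is at most

$$n^{6k}\theta^{9k^2}\le e^{-3\ell^3}.$$

Assume there are no such sets. Suppose an independent set of $G$ has at most $x$ links per class and more than $6k+x$ links in all. Collect its parts, one class at a time, until they first contain at least $3k$ links. At least $3k$ links remain in the other classes. The graphs $G$ and $R$ agree between different classes, so no edge of $R$ joins the two groups. This is a contradiction. $\blacksquare$
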